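\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{fullpage}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}
\newcommand{\pto}{\stackrel{P}{\longrightarrow}}

\begin{document}

\title{Maximum likelihood estimators based on the maxima of short blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The maximum likelihood estimator (MLE) based on $k$ block maxima, with blocks of size $m$, is consistent when $m/\log k\to\infty$. Its limit law is known for much longer blocks, whose bias is at most of order $k^{-1/2}$. We determine the limit laws in the whole range $m/\log k\to\infty$. The extreme value index is larger than $-1/2$, a von Mises condition is assumed if it is non-negative, and no second order condition is needed. The MLE is asymptotically normal, for some centering and scaling, if and only if the expected number of maxima outside the support of a pseudo-true extreme value distribution tends to zero. When this number diverges, the fitted endpoint sticks to the most extreme observation, the rate is slower than $\sqrt k$, and the MLE has itself an extreme value limit law. Censored laws arise in between. Under a second order condition we locate the transition and show that it changes the asymptotic bias. In a sample of size $n$, the critical block size is $n^{1/4+o(1)}$ for Gaussian data and $n^{1/2}$ for Beta data.
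\end{abstract}

\noindent{\bf Key words}: asymptotic normality, block maxima method, endpoint, extreme value index, misspecified support, penultimate approximation.

\section{Introduction}

The block maxima method cuts a sample of size $n=km$ into $k$ blocks of size $m$ and fits a Generalized Extreme Value (GEV) distribution to the $k$ maxima, most often by maximum likelihood. For exact GEV samples with index $\gamma_0>-1/2$, the maximum likelihood estimator (MLE) is asymptotically normal (Smith \cite{S85}, B\"ucher and Segers \cite{BS17}). Its uniqueness is studied by Zhang and Shaby \cite{ZS22}.

For genuine block maxima, two results frame the theory. Dombry \cite{D15} proved consistency when $m/\log k\to\infty$. Dombry and Ferreira \cite{DF19} proved asymptotic normality when $\sqrt kA(m)$ has a finite limit, where $A$ is the rate in the second order condition. Restrictions of the same kind are made for threshold exceedances by Drees et al.\ \cite{DFH04} and for time series by B\"ucher and Segers \cite{BS18}. The gap between the two results is wide. For Gaussian data, the first allows almost $n/\log n$ blocks and the second only $O(\log^2n)$, so that no limit law is available for any block size $m=n^\omega$ with $0<\omega<1$. Yet there are good reasons to keep blocks short, see Belzile and Davison \cite{BD26}.

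What does the MLE do in this gap? One might expect that only the centering has to be changed, as for the Hill estimator under a von Mises condition (de Haan and Resnick \cite{HR98}). However, a biased GEV parameter comes with a biased endpoint. If the bias moves the endpoint into the range of the data, then the likelihood vanishes at the very point around which the estimator should concentrate.

We show that this happens for standard distributions, and that it is the only obstruction to asymptotic normality. Let $\nu_n$ be the expected number of block maxima outside the support of a pseudo-true GEV distribution. If $\nu_n\to0$, the MLE is asymptotically normal with the usual covariance, however large the bias is compared with $k^{-1/2}$. If $\nu_n\to\infty$, the fluctuations of all three estimated parameters come from a single observation and follow an extreme value law. A finite positive limit gives a censored law. For Gaussian data and $m=n^\omega$, the estimator of $\gamma_0$ has normal fluctuations of order $k^{-1/2}$ if $\omega>1/4$, and Gumbel fluctuations of order $(\log n)^{-2}$ if $\omega<1/4$. In the latter case, the next record is impossible under the fitted model with probability tending to one.

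Non-normal limits for endpoint estimators are classical in the non-regular range $\gamma_0<-1/2$ \cite{S85}. Here they occur in the regular range and are caused by misspecification. A related loss of the parametric rate was found by Schennach \cite{Sc07} for misspecified empirical likelihood, and our bias formula involves a projection like that for a parameter on a boundary (Chernoff \cite{C54}). That Gaussian maxima are best approximated with a negative index goes back to Fisher and Tippett \cite{FT28}, see also Cohen \cite{C82}. The proofs use a parametrization in which one coordinate determines the support, a device that we take from Grimshaw \cite{G93} and from \cite{ZS22}.

Section 2 states the main results and Section 3 derives critical block sizes from them. The proofs are in Section 4. Appendix A determines the signs of two constants, and Appendix B bounds the derivatives of the likelihood near the edge of the support.

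\section{Limit laws of the MLE}

\subsection{Framework and notations}

Let $\ell(\theta,y)$ be the log-density of the GEV distribution $\exp\{-(1+\gamma(y-\mu)/\sigma)^{-1/\gamma}\}$, where $\theta=(\gamma,\mu,\sigma)$. Set $\theta_0=(\gamma_0,0,1)$, and let $I$ be the Fisher information matrix at $\theta_0$. We write $Q_\gamma(w)=(e^{\gamma w}-1)/\gamma$. Expressions of this kind are extended to $\gamma=0$ by continuity.

The observations are i.i.d.\ with distribution function $F$, and $V=(-1/\log F)^\leftarrow$. The following conditions are in force throughout.
\begin{itemize}
\item First order condition: for some $\gamma_0>-1/2$ and some positive function $a$,
\begin{equation}\label{first}
\lim_{t\to\infty}\frac{V(te^w)-V(t)}{a(t)}=Q_{\gamma_0}(w),\qquad w\in\mathbb R.
\end{equation}
If $\gamma_0\ge0$, we add the von Mises condition that $V$ is eventually continuously differentiable with $tV'(t)\sim a(t)$.
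\item Block size: $k=k_n\to\infty$ and $m=m_n$ satisfies $m/\log k\to\infty$.
\end{itemize}
Define
\[
T_n(w)=\frac{V(me^w)-V(m)}{a(m)},\qquad D_n(w)=\frac{a(me^w)}{a(m)}.
\]
If $M_1,\dots,M_k$ are the block maxima, we can represent $Y_i=(M_i-V(m))/a(m)$ as $Y_i=T_n(W_i)$, where $W,W_1,W_2,\dots$ are i.i.d.\ standard Gumbel variables.

We work with the normalized estimator
\[
\widehat\theta_n=\Big(\widehat\gamma_n,\frac{\widehat\mu_n-V(m)}{a(m)},\frac{\widehat\sigma_n}{a(m)}\Big).
\]
By an MLE we mean \emph{any} sequence $\widehat\theta_n\pto\theta_0$ such that, with probability tending to one, $\sum_{i\le k}\ell(\cdot,Y_i)$ is finite and has zero gradient at $\widehat\theta_n$. Such a sequence exists whenever \eqref{first} holds with $\gamma_0>-1$ and $m/\log k\to\infty$ \cite[Theorem 2]{D15}.

For $\theta$ near $\theta_0$, the support of the GEV distribution is
\[
\{y:1+\tau(\theta)y>0\},\qquad\text{where}\quad\tau(\theta)=\frac{\gamma}{\sigma-\gamma\mu}.
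\]
Let $g=\nabla\tau(\theta_0)=(1,\gamma_0^2,-\gamma_0)^T$ and $c=I^{-1}g/(g^TI^{-1}g)$. We show in Appendix A that the first coordinate of $c$ is
\begin{equation}\label{cgamma}
c_\gamma=\frac6{\pi^2}\,\Gamma(2+\gamma_0)\,\frac{\Psi(1+\gamma_0)-\Psi(1)}{\gamma_0}>0,\qquad\Psi=\Gamma'/\Gamma.
\end{equation}

The expected log-likelihood is $-\infty$ as soon as the support misses a set of positive probability, even one that the sample will never visit. We therefore define the pseudo-true parameter after a light trimming. Put $p_n=(\log k)/k$ and $w(s)=-\log(-\log s)$, and let
\begin{gather*}
K_n=[w(2p_n),w(1-2p_n)],\qquad J_n=\Big[\frac{-1}{T_n(w(1-p_n))},\frac{-1}{T_n(w(p_n))}\Big],\\
\Lambda_n(\theta)=\bbE\big[\ell(\theta,T_n(W))1_{\{W\in K_n\}}\big].
\end{gather*}
The condition $\tau(\theta)\in J_n$ says that the closed support contains the quantiles of $Y_1$ of orders $p_n$ and $1-p_n$.

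\subsection{Main results}

\begin{proposition}\label{prop:pseudo}
There is a compact neighbourhood $N$ of $\theta_0$ such that, for large $n$, $\Lambda_n$ has a unique maximizer $\theta_n$ on $\{\theta\in N:\tau(\theta)\in J_n\}$, and $\theta_n\to\theta_0$. If $t_n\in J_n$ and $t_n\to\gamma_0$, the same is true of the maximizer $\theta_n(t_n)$ on $\{\theta\in N:\tau(\theta)=t_n\}$.
\end{proposition}

Write $\tau_n=\tau(\theta_n)$. The expected numbers of maxima above and below the support of $\theta_n$ are
\[
\nu_n^\pm=k\,\bbP(\pm Y_1>0,\ 1+\tau_nY_1\le0).
\]
At most one of them is non-zero, and we set $\nu_n=\nu_n^++\nu_n^-$. Define also
\begin{align*}
t_n^+&=\frac{-1}{T_n(\log k)},& s_n^+&=(t_n^+)^2D_n(\log k),\\
t_n^-&=\frac{-1}{T_n(-\log\log k)},& s_n^-&=(t_n^-)^2\,\frac{D_n(-\log\log k)}{\log k}.
\end{align*}

\begin{theorem}\label{theo1}
Let $G$ be a standard Gumbel variable.
\begin{enumerate}
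\item[(a)] If $\nu_n\to0$, then $\sqrt k(\widehat\theta_n-\theta_n)\dto\mathcal N(0,I^{-1})$.
\item[(b)] If $\nu_n^+\to\nu\in(0,\infty]$, then $\gamma_0\le0$, $s_n^+=k^{\gamma_0+o(1)}$ and
\[
\frac{\widehat\theta_n-\theta_n(t_n^+)}{s_n^+}\dto Q_{\gamma_0}\big(\max(G,-\log\nu)\big)\,c.
\]
\item[(c)] If $\nu_n^-\to\nu\in(0,\infty]$, then $\gamma_0\ge0$, $s_n^-=(\log k)^{-1-\gamma_0+o(1)}$ and
\[
\frac{\widehat\theta_n-\theta_n(t_n^-)}{s_n^-}\dto-\max(G,-\log\nu)\,c.
\]
\end{enumerate}
In particular, $\widehat\gamma_n$ has a non-degenerate normal limit under some deterministic centering and scaling if and only if $\nu_n\to0$.
\end{theorem}

\begin{remark}
Every subsequence has a further subsequence in one of the three cases, so the list is complete. In case (b) with $\nu=\infty$, the limit of $\widehat\gamma_n$ is a GEV law whose index is the one being estimated. For $\nu<\infty$, the limit has an atom of mass $e^{-\nu}$, which is the limiting probability that the pseudo-true support contains the whole sample.
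\end{remark}

\begin{corollary}\label{cor:record}
If $\nu_n^+\to\infty$, the fitted upper endpoint $\widehat x_n=\widehat\mu_n-\widehat\sigma_n/\widehat\gamma_n$ satisfies
\[
\frac{1-F(\widehat x_n)}{1-F(\max_iM_i)}\pto1.
\]
\end{corollary}

This ratio is the conditional probability, given the sample, that the next record falls outside the fitted support.

To decide which case occurs, we use the second order condition of \cite{DF19}: for some $\rho\le0$ and some function $A\to0$ of constant sign, and for all $w$,
\begin{equation}\label{second}
\lim_{t\to\infty}\frac1{A(t)}\Big(\frac{V(te^w)-V(t)}{a(t)}-Q_{\gamma_0}(w)\Big)=H(w):=\int_0^we^{\gamma_0x}Q_\rho(x)\,dx.
\end{equation}
The bias vector of \cite{DF19} is
\[
b=\bbE\Big[\frac{\partial^2\ell}{\partial y\,\partial\theta}(\theta_0,Q_{\gamma_0}(W))\,H(W)\Big].
\]
We put $\kappa=g^TI^{-1}b$ and $\varepsilon_n=|A(m)|+k^{-1/2}$. Nothing is assumed about $\sqrt kA(m)$.

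\begin{theorem}\label{theo2}
Under \eqref{second}, $\tau_n$ is the point of $J_n$ closest to a number
\[
\tau_n^*=\gamma_0+\kappa A(m)+o(\varepsilon_n).
\]
Moreover, if $t_n\in J_n$ and $t_n\to\gamma_0$, then
\begin{equation}\label{curve}
\theta_n(t_n)=\theta_0+A(m)I^{-1}b+\big(t_n-\gamma_0-\kappa A(m)\big)c+o(\varepsilon_n+|t_n-\gamma_0|).
\end{equation}
\end{theorem}

\begin{remark}\label{rem:free}
In case (a), $\tau_n$ is interior to $J_n$, so that $\theta_n=\theta_0+A(m)I^{-1}b+o(\varepsilon_n)$. If also $\sqrt kA(m)\to\lambda\in\mathbb R$, we obtain the limit $\mathcal N(\lambda I^{-1}b,I^{-1})$ of \cite{DF19}, where it is proved without the von Mises condition.
\end{remark}

\section{Critical block sizes: normal vs extreme value limits}

We now assume \eqref{second}. For $\gamma_0\neq0$ and $\gamma_0+\rho\ne0$, the constant
\[
d=\kappa-\frac{\gamma_0}{\gamma_0+\rho}
\]
measures the bias of the fitted endpoint. Appendix A shows that, if $\rho<0$ and $\gamma_0\le1$, then $d$ is non-zero and has the sign of $\rho(\gamma_0+\rho)$.

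\subsubsection*{(i) Short tails}

\begin{corollary}\label{cor:short}
Let $\gamma_0<0$, $\rho<0$ and $k^{-\gamma_0}A(m)\to\zeta\in[-\infty,\infty]$. If $\zeta\ge0$, case (a) holds. If $\zeta<0$, case (b) holds with
\[
\nu=(d\zeta/\gamma_0)^{-1/\gamma_0},\qquad s_n^+\sim\gamma_0^2k^{\gamma_0}.
\]
If moreover $\sqrt k|A(m)|\to\infty$, then
\[
\frac{\widehat\theta_n-\theta_0}{A(m)}\pto
\begin{cases}I^{-1}b,&\zeta\ge0,\\ I^{-1}b-d\,c,&\zeta=-\infty.\end{cases}
\]
\end{corollary}

Thus normality never breaks down when $A>0$. When $A<0$, it breaks down once $|A(m)|$ reaches the order $k^{\gamma_0}$. Beyond that point the known bias formula for $\widehat\gamma_n$ fails too, since $dc_\gamma>0$.

As an example, take the Beta$(p,q)$ distribution with $p>1$ and $q>2$. Here $1-F(1-x)$ is proportional to $x^q\{1-\frac{(p-1)q}{q+1}x+o(x)\}$. Inversion gives
\[
V(t)=1-C_1t^{-1/q}-C_2t^{-2/q}+o(t^{-2/q}),\qquad C_1,C_2>0.
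\]
Hence $\gamma_0=\rho=-1/q$, and $A(t)$ is a negative multiple of $t^{-1/q}$. The limit $\nu$ is proportional to $\lim k/m$. For all these distributions, \emph{$\widehat\gamma_n$ is asymptotically normal if and only if $k/m\to0$}.

\subsubsection*{(ii) Gaussian and Weibull-type tails}

The next statement covers tails such as $\exp(-x^q)$ with $q>1$. Its hypothesis implies \eqref{second} with $\gamma_0=\rho=0$.

\begin{corollary}\label{cor:weibull}
Suppose that $f(x)=V(e^x)$ is eventually twice continuously differentiable, with $f'>0$ and $xf''(x)/f'(x)\to1/q-1$ for some $q>1$. Let $n=km$ and $\log m/\log n\to\omega\in(0,1)$.
\begin{enumerate}
\item If $\omega>(1-1/q)^q$, case (a) holds and $\widehat\gamma_n\log m\pto1/q-1$.
\item If $\omega<(1-1/q)^q$, case (b) holds with $\nu=\infty$, and
\[
\widehat\gamma_n\log m\pto\frac{-1}{q(\omega^{-1/q}-1)},\qquad s_n^+\sim\frac{\omega^{1/q-1}}{q^2(1-\omega^{1/q})^2\log^2n}.
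\]
\end{enumerate}
\end{corollary}

For the normal distribution, $f$ is the inverse of $R=-\log(-\log\Phi)$. Since $R(y)\sim y^2/2$, $R'(y)\sim y$ and $R''(y)\to1$, the hypothesis holds with $q=2$. The critical exponent is $1/4$. For $\omega<1/4$, there are constants $\gamma_n$ such that
\[
4\sqrt\omega\,(1-\sqrt\omega)^2(\log n)^2\,(\widehat\gamma_n-\gamma_n)\dto G.
\]
In this range, $\widehat\gamma_n$ is not even asymptotically equivalent to the penultimate index $-1/(2\log m)$.

\subsubsection*{(iii) Exponential and heavy tails}

\begin{corollary}\label{cor:heavy}
Let $\gamma_0\ge0$ and $\rho<0$.
\begin{enumerate}
\item If $\log\log k=o(\log m)$, case (a) holds.
\item Let $-\rho<\gamma_0\le1$ and $(\log k)^{\gamma_0}A(m)\to\zeta\in[-\infty,\infty]$. If $\zeta>\gamma_0/d$, case (a) holds. If $\zeta<\gamma_0/d$, case (c) holds with $\nu=\infty$.
\end{enumerate}
\end{corollary}

So case (c) does occur, but when $\rho<0$ all polynomial block sizes give normal limits. For $\gamma_0\neq0$ and $\rho=0$, Theorem \ref{theo1} still applies, but $d=0$ and we do not give an explicit critical block size.

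\section{Main proofs}

We write w.h.p.\ for ``with probability tending to one''. A stochastic order stated on an event refers to the product with the indicator of that event. The constant $C$ may vary between occurrences.

\subsection{A parametrization that isolates the support}

Let $\phi=(\tau,\alpha,\beta)$, with $\tau=\tau(\theta)$, $\alpha=1/(\sigma-\gamma\mu)$ and $\beta=\gamma^{-1}\log(1-\gamma\mu/\sigma)$. The map $\theta\mapsto\phi$ is a smooth diffeomorphism near $\theta_0$, it sends $\theta_0$ to $\phi_0=(\gamma_0,1,0)$, and the shape parameter equals $\tau/\alpha$. \emph{From now on $\gamma$ stands for $\gamma_0$}, $Q=Q_{\gamma_0}$, $\gamma_\pm=\max(\pm\gamma,0)$, and $\ell$ and $\Lambda_n$ are viewed as functions of $\phi$.

For $1+\tau y>0$, put
\[
u=\frac{\log(1+\tau y)}{\tau},\qquad z=e^{-\beta-\alpha u},\qquad v=-\frac{\partial u}{\partial\tau}=\int_0^y\frac{s\,ds}{(1+\tau s)^2}=u^2h(-\tau u).
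\]
Here $h(x)=(e^x-1-x)/x^2=\int_0^1(1-s)e^{sx}ds$ is the function used in \cite[Appendix B]{DF19}. It satisfies $h(0)=1/2$ and $0<h'\le h\le1+e^x$. We have $\ell=\log\alpha-\beta-(\alpha+\tau)u-z$, and the score is
\begin{equation}\label{score}
S(\phi,y)=\Big(-u+(\alpha+\tau-\alpha z)v,\ \ \frac1\alpha-u(1-z),\ \ z-1\Big)^T.
\end{equation}
Let $S_0(w)=S(\phi_0,Q(w))$. Since $\gamma>-1/2$, the vector $S_0(W)$ is centered, and its covariance $\cI$ is positive definite and equals $-\bbE\,\partial_\phi S(\phi_0,Q(W))$, see \cite{BS17,DF19}. Put $e_1=(1,0,0)^T$ and $\iota=e_1^T\cI^{-1}e_1$. In the new coordinates, $g$ becomes $e_1$ and $c$ becomes $\cI^{-1}e_1/\iota$. By the delta method, it suffices to prove the results in these coordinates.

For $\eta>0$, we move a point outwards by setting
\[
w^\eta=w+\eta\quad(w\ge0),\qquad w^\eta=-\log(e^{-w}+\eta)\quad(w<0).
\]
Proposition \ref{prop:env} bounds the score at $T_n(w)$ by a square integrable function $B(w)$, and its derivative by $B(w)^2$, provided that $1+\tau T_n(w^\eta)\ge0$. With $\eta=\log2$, this proviso holds for all $\tau\in J_n$ and $w\in K_n$, because then $w(p_n)\le w^\eta\le w(1-p_n)$.

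\begin{proof}[Proof of Proposition \ref{prop:pseudo}]
Take for $N$ a small closed cube centered at $\phi_0$, and let $N_n=N\cap\{\tau\in J_n\}$. This set is compact and convex. For any $\bar\phi_n\in N_n$ with $\bar\phi_n\to\phi_0$, dominated convergence gives
\begin{equation}\label{pop}
\nabla\Lambda_n(\bar\phi_n)\to0,\qquad\nabla^2\Lambda_n(\bar\phi_n)\to-\cI.
\end{equation}
Such sequences exist: $0\in J_n$, and if $\gamma\ne0$, one endpoint of $J_n$ tends to $\gamma$ by \eqref{Tend}. Since \eqref{pop} also holds along subsequences, we can shrink $N$ so that $-\nabla^2\Lambda_n\ge\cI/2$ on $N_n$ for large $n$. The maximizer $\phi_n$ is then unique, and $\|\phi_n-\bar\phi_n\|\le C\|\nabla\Lambda_n(\bar\phi_n)\|\to0$. The same argument on the slice $\tau=t_n$, with $\bar\phi_n=(t_n,1,0)$, applies to $\phi_n(t_n)$.
\end{proof}

At $\phi_n$ and at $\phi_n(t_n)$, the gradient of $\Lambda_n$ is a multiple of $e_1$. Writing $\nabla\Lambda_n(\phi_n)=\lambda_ne_1$, we have
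\begin{equation}\label{kkt}
\begin{aligned}
\lambda_n<0&\ \Rightarrow\ \tau_n=\min J_n\ \Rightarrow\ \nu_n^+\ge\log k,\\
\lambda_n>0&\ \Rightarrow\ \tau_n=\max J_n\ \Rightarrow\ \nu_n^-\ge\log k.
\end{aligned}
\end{equation}

Let $\widehat\phi=(\widehat\tau,\widehat\alpha,\widehat\beta)$ be the MLE, and set
\[
\Delta_n=\frac1{\sqrt k}\sum_{i=1}^kS_0(W_i),\qquad R_n=\frac1k\sum_{i:\,W_i\notin K_n}S(\widehat\phi,Y_i).
\]

\begin{lemma}\label{lem:lin}
For deterministic $\bar\phi_n\in N_n$ with $\bar\phi_n\to\phi_0$,
\begin{equation}\label{lin}
(\cI+o_P(1))(\widehat\phi-\bar\phi_n)=\nabla\Lambda_n(\bar\phi_n)+R_n+k^{-1/2}(\Delta_n+o_P(1)).
\end{equation}
In particular, $R_n=o_P(1)$.
\end{lemma}

\begin{proof}
Since $kp_n\to\infty$, w.h.p.\ some $W_i$ exceeds $w(1-p_n)$ and another lies below $w(p_n)$. The fitted support contains every $Y_i$, so $\widehat\phi\in N_n$ w.h.p.

Let $Z_n(\phi)=k^{-1}\sum_iS(\phi,Y_i)1_{\{W_i\in K_n\}}$. The likelihood equations read $Z_n(\widehat\phi)=-R_n$. By dominated convergence, $S(\bar\phi_n,T_n(W))1_{\{W\in K_n\}}\to S_0(W)$ in $L^2$. Chebyshev's inequality then gives
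\[
Z_n(\bar\phi_n)=\nabla\Lambda_n(\bar\phi_n)+k^{-1/2}(\Delta_n+o_P(1)).
\]
Choose $\delta_n\to0$ such that $\bar\phi_n$ and, w.h.p., $\widehat\phi$ are within $\delta_n$ of $\phi_0$. Dominated convergence also shows that
\[
\bbE\sup_{\phi\in N_n,\ \|\phi-\phi_0\|\le\delta_n}\big\|\partial_\phi S(\phi,T_n(W))1_{\{W\in K_n\}}-\partial_\phi S(\phi_0,Q(W))\big\|\to0.
\]
Hence $\partial_\phi Z_n=-\cI+o_P(1)$ uniformly on the segment from $\bar\phi_n$ to $\widehat\phi$. Integration along this segment gives \eqref{lin}. The last claim follows from \eqref{pop} and consistency.
\end{proof}

\subsection{The contribution of the extreme block maxima}

Put
\[
w_n^+(x)=\log k+x,\qquad w_n^-(x)=-\log(\log k+x),\qquad t_n^\pm(x)=\frac{-1}{T_n(w_n^\pm(x))}.
\]
For fixed $x$ and large $n$, we have $w_n^\pm(x)^\eta=w_n^\pm(x+\eta)$ and $t_n^\pm(x)\in J_n$. Also $t_n^\pm(0)=t_n^\pm$. The probability that $W$ lies beyond $w_n^\pm(x)$ is $(e^{-x}+o(1))/k$. Since $T_n$ is non-decreasing,
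\begin{equation}\label{nu}
\begin{aligned}
\pm(\tau_n-t_n^\pm(x))\le0&\ \Rightarrow\ \nu_n^\pm\ge e^{-x}+o(1),\\
\pm(\tau_n-t_n^\pm(x))>0&\ \Rightarrow\ \nu_n^\pm\le e^{-x}+o(1).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:wall}
Locally uniformly in $x$,
\begin{align*}
t_n^+(x)&=t_n^++s_n^+(Q(x)+o(1)),& s_n^+&=k^{\gamma+o(1)},&&\text{if }\gamma\le0,\\
t_n^-(x)&=t_n^--s_n^-(x+o(1)),& s_n^-&=(\log k)^{-1-\gamma+o(1)},&&\text{if }\gamma\ge0.
\end{align*}
In both cases $s_n^\pm\to0$.
\end{lemma}

\begin{proof}
Let $\gamma\le0$ and $w=\log k$. By \eqref{first}, $T_n(w+x)-T_n(w)=D_n(w)(Q(x)+o(1))$. For negative $x$, this gives $\liminf T_n(w)/D_n(w)\ge|Q(x)|$. Letting $x\to-\infty$, we get $D_n(w)/T_n(w)\to0$. The expansion of $-1/T_n(w+x)$ follows, and so does $s_n^+\to0$.

Let $\gamma\ge0$ and $w=-\log\log k$. The von Mises condition and the mean value theorem give
\[
T_n(w_n^-(x))-T_n(w)=-D_n(w)(x+o(1))/\log k.
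\]
As $|T_n(w)|\ge T_n(w+1)-T_n(w)\ge D_n(w)/C$, the second expansion follows.

In both cases $|T_n(w)|$ is bounded away from zero, and \eqref{potter} gives the orders of $s_n^\pm$.
\end{proof}

Define $G_n^\pm$ by $\max_iW_i=w_n^+(G_n^+)$ and $\min_iW_i=w_n^-(G_n^-)$. Both variables converge in law to $G$. The fitted support contains the sample, so w.h.p.
\begin{equation}\label{feas}
t_n^+(G_n^+)<\widehat\tau<t_n^-(G_n^-).
\end{equation}
The events
\[
\cC_n^+(\eta)=\{\widehat\tau<t_n^+(G_n^++\eta)\},\qquad\cC_n^-(\eta)=\{\widehat\tau>t_n^-(G_n^-+\eta)\}
\]
say that the fitted endpoint nearly touches the sample. Up to events of vanishing probability, they imply $\widehat\tau<0$ and $\widehat\tau>0$ respectively. By consistency, the first can be ignored if $\gamma>0$ and the second if $\gamma<0$.

The next lemma shows that $R_n$ acts as a Lagrange multiplier for \eqref{feas}. It is negligible away from contact, and at contact it pushes in the direction $\pm e_1$.

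\begin{lemma}\label{lem:R}
Fix $\eta>0$. Outside $\cC_n^+(\eta)\cup\cC_n^-(\eta)$, we have $R_n=o_P(k^{-1/2})$. On $\cC_n^\pm(\eta)$,
\[
\pm R_{n,1}\ge-o_P(k^{-1/2}),\qquad|R_{n,2}|+|R_{n,3}|=o_P(s_n^\pm).
\]
\end{lemma}

\begin{proof}
Let $O^+$ and $O^-$ be the sets of indices $i$ for which $W_i$ is above and below $K_n$. Both have cardinality $O_P(\log k)$. Outside $\cC_n^\pm(\eta)$, we have $1+\widehat\tau T_n(W_i^\eta)\ge0$ for all $i\in O^\pm$. Also $m\min_i\exp(W_i^\eta)\pto\infty$. By Proposition \ref{prop:env} and \eqref{tailB}, these indices then contribute at most
\[
k^{-1}\sum_{i\in O^\pm}B(W_i)=o_P(k^{-1/2})
\]
to $\|R_n\|$. This proves the first claim. It remains to study the sum over $O^\pm$ on $\cC_n^\pm(\eta)$.

Let $u_i,v_i,z_i$ be evaluated at $(\widehat\phi,Y_i)$. The function $u$ increases with $y$, and its value at $(\widehat\tau,T_n(x))$ tends to $x$ in probability for every $x$. Therefore $\min_{i\in O^\pm}(\pm u_i)\pto\infty$. On $\cC_n^\pm(\eta)$ and for $i\in O^\pm$, we have $\widehat\tau u_i<0$, so $v_i\ge u_i^2/2$.

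\emph{Upper side.} For $i\in O^+$, the $z_i$ are uniformly small, while $\widehat\alpha+\widehat\tau\pto1+\gamma>1/2$. By \eqref{score}, w.h.p.\ the scores of all these observations satisfy
\[
S_1\ge u_i^2/8,\qquad|S_2|+|S_3|\le2u_i.
\]
This gives the bound on $R_{n,1}$. Since $R_n=o_P(1)$, it also gives $k^{-1}\sum_{O^+}u_i^2=o_P(1)$. By the Cauchy--Schwarz inequality, $k^{-1}\sum_{O^+}u_i=o_P(\sqrt{(\log k)/k})$. This is $o_P(s_n^+)$ because $\gamma>-1/2$.

\emph{Lower side.} For $i\in O^-$, the $z_i$ are uniformly large, so w.h.p.
\[
S_1\le-z_iv_i/2,\qquad|S_2|+|S_3|\le2z_i|u_i|.
\]
We obtain the bound on $R_{n,1}$, and $k^{-1}\sum_{O^-}z_iv_i=o_P(1)$. The indices with $z_i\le\sqrt k$ have $|u_i|\le\log k$, and they contribute $O_P(k^{-1/2}\log^2k)$ to $k^{-1}\sum_{O^-}z_i|u_i|$. The other indices have $|u_i|\ge(\log k)/4$. By \eqref{potter}, w.h.p.\ $\widehat\tau>t_n^-(G_n^-+\eta)\ge(\log k)^{-1/4}$ on $\cC_n^-(\eta)$. For these indices,
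\[
v_i/|u_i|=|u_i|\,h(\widehat\tau|u_i|)\ge h(\sqrt{\log k}).
\]
They thus contribute $o_P(1/h(\sqrt{\log k}))$. Both contributions are smaller than any power of $1/\log k$, hence $o_P(s_n^-)$.
\end{proof}

\subsection{Proofs of Theorem \ref{theo1} and Corollary \ref{cor:record}}

\begin{proof}[Proof of Theorem \ref{theo1}]
Equation \eqref{lin} with $\bar\phi_n=\phi_n$ yields
\begin{equation}\label{taueq}
\widehat\tau-\tau_n=(\iota+o_P(1))(\lambda_n+R_{n,1})+O_P\big(k^{-1/2}+|R_{n,2}|+|R_{n,3}|\big).
\end{equation}
We first show that, for either sign and every $\eta>0$,
\begin{equation}\label{nocontact}
\nu_n^\pm\to0\quad\Rightarrow\quad\bbP(\cC_n^\pm(\eta))\to0.
\end{equation}
Take the upper sign, with $\gamma\le0$. By \eqref{kkt}, $\lambda_n\ge0$ eventually. On $\cC_n^+(\eta)$, Lemma \ref{lem:R} and \eqref{taueq} give $\widehat\tau\ge\tau_n-o_P(s_n^+)$. By \eqref{nu} and the tightness of $G_n^+$, we have $\tau_n>t_n^+(G_n^++\eta+1)$ w.h.p. Hence, on $\cC_n^+(\eta)$,
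\[
t_n^+(G_n^++\eta+1)-t_n^+(G_n^++\eta)\le o_P(s_n^+).
\]
By Lemma \ref{lem:wall}, the left side divided by $s_n^+$ converges in law to a strictly positive variable. This proves \eqref{nocontact} for the upper sign. For the lower sign, apply the same argument to $-\widehat\tau$, $-\tau_n$ and $-t_n^-(\cdot)$.

\emph{Case (a).} Here $\lambda_n=0$ eventually. By \eqref{nocontact} and Lemma \ref{lem:R}, $R_n=o_P(k^{-1/2})$. So \eqref{lin} gives $\sqrt k(\widehat\phi-\phi_n)=\cI^{-1}\Delta_n+o_P(1)$, and the central limit theorem applies.

\emph{Case (b).} Eventually $\tau_n<0$. Therefore $\gamma\le0$, $\nu_n^-=0$ and $\lambda_n\le0$, and $\bbP(\cC_n^-(\eta))\to0$ by \eqref{nocontact}. By \eqref{nu} and Lemma \ref{lem:wall},
\[
(\tau_n-t_n^+)/s_n^+\to Q(-\log\nu),
\]
where $Q(-\infty)=-\infty$. Outside $\cC_n^+(\eta)$, \eqref{taueq} gives $\widehat\tau\le\tau_n+o_P(s_n^+)$. Together with \eqref{feas}, this shows that w.h.p.
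\[
t_n^+(G_n^+)<\widehat\tau\le\max\big\{t_n^+(G_n^++\eta),\ \tau_n+o_P(s_n^+)\big\}.
\]
If $\nu<\infty$, then $\lambda_n=0$ eventually, and \eqref{taueq} with Lemma \ref{lem:R} also gives $\widehat\tau\ge\tau_n-o_P(s_n^+)$. As $\eta$ is arbitrary, for every $\nu\in(0,\infty]$ we conclude that
\begin{equation}\label{taulim}
(\widehat\tau-t_n^+)/s_n^+=Q\big(\max(G_n^+,-\log\nu)\big)+o_P(1).
\end{equation}

In particular $t_n^+\to\gamma$, and we may use \eqref{lin} with $\bar\phi_n=\phi_n(t_n^+)$. The last two coordinates of its right side are $o_P(s_n^+)$. The first coordinate of $\widehat\phi-\bar\phi_n$ is $O_P(s_n^+)$, and the lower right $2\times2$ block of $\cI$ is invertible. It follows that
\[
\widehat\phi-\phi_n(t_n^+)=(\widehat\tau-t_n^+)\,\cI^{-1}e_1/\iota+o_P(s_n^+).
\]
With \eqref{taulim}, this proves (b).

\emph{Case (c).} Now $\tau_n>0$, $\gamma\ge0$, $\nu_n^+=0$ and $\lambda_n\ge0$. The argument of case (b), applied to $-\widehat\tau$, $-\tau_n$ and $-t_n^-(\cdot)$, gives
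\[
(t_n^--\widehat\tau)/s_n^-=\max(G_n^-,-\log\nu)+o_P(1).
\]
We conclude as before, with $\bar\phi_n=\phi_n(t_n^-)$.

Finally, if $\nu_n\not\to0$, then (b) or (c) holds along a subsequence. Since $c_\gamma\ne0$, the limit law of $\widehat\gamma_n$ along it is neither degenerate nor normal. The convergence of types theorem excludes a non-degenerate normal limit under any other normalization.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:record}]
By \eqref{taulim}, $\bbP(\cC_n^+(\eta))\to1$ for each $\eta>0$. Put $t=m\exp(\max_iW_i)$. Then w.h.p.\ $\max_iM_i=V(t)<\widehat x_n<V(te^\eta)$. The definition of $V$ gives
\[
e^{-\eta}/t\le-\log F(\widehat x_n)\le-\log F(\max_iM_i)\le1/t.
\]
Since $t\pto\infty$ and $\eta$ is arbitrary, the result follows.
\end{proof}

\subsection{Proofs of Theorem \ref{theo2} and of the results of Section 3}

Write $A=A(m)$.

\begin{lemma}\label{lem:second}
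Assume \eqref{second} and fix $\delta>0$. For $m$ and $me^w$ large enough,
\begin{equation}\label{TQ}
|T_n(w)-Q(w)|\le
\begin{cases}C|A|e^{(\gamma_++2\delta)w},&w\ge0,\\ C|A|e^{C|w|},&w<0.\end{cases}
\end{equation}
If $\rho<0$, then $e^{-\gamma w}D_n(w)\to1$ uniformly in $w\ge0$. With the upper sign if $\gamma<0$, and the lower sign if $\gamma+\rho>0$,
\begin{equation}\label{wall2}
t_n^\pm(x)=\gamma+\frac{\gamma}{\gamma+\rho}A(1+o(1))+\gamma e^{\gamma w_n^\pm(x)}(1+o(1)).
\end{equation}
\end{lemma}

\begin{proof}
We use three standard consequences of \eqref{second}, see \cite[Section 2.3 and Appendix B.3]{dHF06}. The function $|A(\cdot)|$ is regularly varying with index $\rho$. The convergence in \eqref{second} is locally uniform. Finally, $a(te^x)/a(t)=e^{\gamma x}+O(|A(t)|)$ locally uniformly. Thus, for $|x|\le1$,
\begin{align*}
D_n(w+x)&=D_n(w)\{e^{\gamma x}+O(|A(me^w)|)\},\\
T_n(w+x)-T_n(w)&=D_n(w)\{Q(x)+O(|A(me^w)|)\}.
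\end{align*}
By Potter's bounds, the increments of $e^{-\gamma w}D_n(w)$ over steps of length at most one are $O(|A|e^{\rho w+2\delta|w|})$. Summing them from $0$ proves the claim on $D_n$ for $\rho<0$. In general it gives
\[
e^{-\gamma w}D_n(w)=1+O(|A|e^{(\rho w)_++2\delta|w|}).
\]
The increments of $(T_n-Q)/A$ are therefore $O(e^{\gamma w+(\rho w)_++2\delta|w|})$, and a second summation gives \eqref{TQ}.

For small $\delta$, the last bound is summable towards $+\infty$ if $\gamma<0$, and towards $-\infty$ if $\gamma+\rho>0$. By dominated convergence,
\[
A^{-1}(T_n-Q)(w_n^\pm(x))\to H(\pm\infty)=\frac1{\gamma(\gamma+\rho)}.
\]
Expanding $-1/y$ at $y=-1/\gamma$ gives \eqref{wall2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo2}]
Let $\tilde b=\bbE[\partial_yS(\phi_0,Q(W))H(W)]$, so that $\kappa=e_1^T\cI^{-1}\tilde b$. Put $\bar\phi_n=\phi_n(t_n)$ and $\epsilon=|A|+\|\bar\phi_n-\phi_0\|$. We claim that
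\begin{equation}\label{grad}
\nabla\Lambda_n(\bar\phi_n)=A\tilde b-\cI(\bar\phi_n-\phi_0)+o(\epsilon+k^{-1/2}).
\end{equation}
For fixed $w$, Taylor's formula and \eqref{second} give
\[
S(\bar\phi_n,T_n(w))-S_0(w)=A\,H(w)\,\partial_yS(\phi_0,Q(w))+\partial_\phi S(\phi_0,Q(w))(\bar\phi_n-\phi_0)+o(\epsilon).
\]
By \eqref{tailB}, $\bbE[S_0(W)1_{\{W\in K_n\}}]=o(k^{-1/2})$. So \eqref{grad} follows by dominated convergence, once the left side of the last display is bounded on $K_n$ by $C\epsilon B(w)^2$.

To prove this bound, regard \eqref{score} as a function of $(\phi,u)$, with $v=u^2h(-\tau u)$. Its first derivatives are bounded by
\begin{equation}\label{der}
C(1+|u|)^3(1+e^{-\tau u})(1+z).
\end{equation}
We must compare its values at $(\phi_0,w)$ and at $(\bar\phi_n,u_n)$, where $Q_{t_n}(u_n)=T_n(w)$. We go from the first point to the second by changing $\phi$ first and $u$ afterwards.

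Let $w\ge0$. For $\xi$ between $w$ and $u_n$, \eqref{gap} and \eqref{ubound} give $|\xi|\le Ce^{2\delta w}$ and $e^{-t_n\xi}\le Ce^{(2\delta-\gamma)w}$. Hence \eqref{der} is at most $Ce^{(\gamma_-+8\delta)w}$ along the whole path. By the mean value theorem and \eqref{TQ},
\[
|u_n-w|\le Ce^{(2\delta-\gamma)w}\,|T_n(w)-Q_{t_n}(w)|\le C\epsilon\,e^{(\gamma_-+4\delta)w}.
\]
The difference of the scores is thus at most $C\epsilon\,e^{(2\gamma_-+12\delta)w}$. For $w<0$, the same steps give $|\xi|\le Ce^{2\delta|w|}$, $e^{-t_n\xi}\le Ce^{C|w|}$ and $|u_n-w|\le C\epsilon\,e^{C|w|}$. The difference is then at most $C\epsilon\exp(Ce^{2\delta|w|})$. For small $\delta$, both bounds are at most $C\epsilon B(w)^2$, which proves \eqref{grad}.

The left side of \eqref{grad} has the form $\bar\lambda_ne_1$, so
\[
\bar\phi_n-\phi_0=A\cI^{-1}\tilde b-\bar\lambda_n\cI^{-1}e_1+o(\epsilon+k^{-1/2}).
\]
We eliminate $\bar\lambda_n$ using the first coordinate. This shows that $\epsilon=O(\varepsilon_n+|t_n-\gamma|)$ and proves \eqref{curve}. For $t_n=\tau_n$, the first coordinate reads
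\[
(\tau_n-\gamma-\kappa A)(1+o(1))=-\iota\lambda_n+o(\varepsilon_n).
\]
In view of \eqref{kkt}, we can take $\tau_n^*=\tau_n$ if $\lambda_n=0$, $\tau_n^*=\min(\tau_n,\gamma+\kappa A)$ if $\lambda_n<0$, and $\tau_n^*=\max(\tau_n,\gamma+\kappa A)$ if $\lambda_n>0$.
\end{proof}

The points $t_n^\pm(x)$ are eventually interior to $J_n$. Hence \eqref{nu} remains true with $\tau_n^*$ in place of $\tau_n$, and we use it in this form below.

\begin{proof}[Proof of Corollary \ref{cor:short}]
Here $\nu_n^-=0$ eventually, $d>0$ and $k^{-1/2}=o(k^\gamma)$. By \eqref{wall2},
\[
\tau_n^*-t_n^+(x)=dA+|\gamma|k^\gamma e^{\gamma x}+o(|A|+k^\gamma).
\]
This eventually has the sign of $d\zeta+|\gamma|e^{\gamma x}$, whenever the latter is non-zero. So \eqref{nu} gives the limit of $\nu_n^+$. Lemma \ref{lem:second} gives $s_n^+\sim\gamma^2k^\gamma$. For $\zeta\ge0$, the bias follows from Remark \ref{rem:free}. For $\zeta=-\infty$, we have $s_n^+=o(|A|)$ and $t_n^+-\gamma-\kappa A\sim-dA$, and we apply \eqref{curve}.
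\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:weibull}]
The function $f'$ is regularly varying with index $1/q-1$, and $f(x)\sim qxf'(x)$ by Karamata's theorem. Taylor's formula gives \eqref{second} with $\gamma=\rho=0$, $a(t)=f'(\log t)$ and $A(t)=(1/q-1)/\log t$. By Appendix A, $\kappa=1$. Therefore
\[
\tau_n^*\log m\to\frac1q-1,\qquad t_n^+(x)\log m\to\frac{-1}{q(\omega^{-1/q}-1)}.
\]
In particular $\nu_n^-=0$ eventually. The first limit is larger than the second if $\omega>(1-1/q)^q$, and smaller if $\omega<(1-1/q)^q$. By \eqref{nu}, $\nu_n^+$ tends to $0$ and to $\infty$ respectively. The formula for $s_n^+$ follows from
\[
s_n^+=\frac{f'(\log n)f'(\log m)}{(f(\log n)-f(\log m))^2}.
\]
Finally $\widehat\gamma_n=\widehat\tau/\widehat\alpha$ with $\widehat\alpha\pto1$. In the first case $\widehat\tau=\tau_n^*+O_P(k^{-1/2})$, and in the second $\widehat\tau=t_n^++O_P(s_n^+)$.
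\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:heavy}]
In part 1, $\tau_n^*-\gamma=O(\varepsilon_n)$, and $\varepsilon_n$ is smaller than any power of $1/\log k$. If $\gamma>0$, then $t_n^+(x)<0$, and \eqref{TQ} gives $t_n^-(x)-\gamma\sim\gamma(\log k)^{-\gamma}$. If $\gamma=0$, Lemma \ref{lem:second} gives $t_n^+(x)\sim-1/\log k$ and $t_n^-(x)\sim1/\log\log k$. In both cases $\nu_n\to0$ by \eqref{nu}.

In part 2, $\nu_n^+=0$ eventually and $d<0$. By \eqref{wall2},
\[
\tau_n^*-t_n^-(x)=dA-\gamma(\log k)^{-\gamma}+o\big(|A|+(\log k)^{-\gamma}\big).
\]
This eventually has the sign of $d\zeta-\gamma$, and \eqref{nu} completes the proof.
\end{proof}

\appendix

\section{Formulas for the direction and the endpoint bias}

Write $E=e^{-w}$ and $v_0(w)=w^2h(-\gamma w)$. By \eqref{score},
\[
S_0(w)=\big(-w+(1+\gamma-E)v_0,\ \ 1-w(1-E),\ \ E-1\big)^T.
\]
Integration by parts against the Gumbel density gives $\bbE[S_0'f]=\bbE[S_0\{(1-E)f-f'\}]$ for $f=v_0$, $f=-w$ and $f=-1$. The boundary terms vanish because $\gamma>-1/2$. As $v_0'=w-\gamma v_0$, the three expressions in braces are the coordinates of $S_0$. Hence
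\begin{equation}\label{ibp}
\bbE\big[S_0'(W)\,(v_0(W),-W,-1)\big]=\cI.
\end{equation}
Let $L(f)=\bbE[\psi'(W)f(W)]$, where $\psi=e_1^T\cI^{-1}S_0$. By \eqref{ibp}, $L(v_0)=1$ and $L$ vanishes on affine functions. By the chain rule, $\kappa=L(e^{-\gamma w}H)$. If $\rho=0$, then $e^{-\gamma w}H=v_0$, so $\kappa=1$.

\paragraph{The sign of $d$.} Let $\rho<0$, $\gamma\le1$ and $\gamma(\gamma+\rho)\neq0$. Since $H=(Q_{\gamma+\rho}-Q_\gamma)/\rho$, the function $e^{-\gamma w}H$ differs by an affine function from
\[
\frac{\gamma}{\gamma+\rho}v_0+\frac{e^{\rho w}}{\rho(\gamma+\rho)}.
\]
So $d=L(e^{\rho w})/(\rho(\gamma+\rho))$. We prove that $L(e^{\rho w})>0$ by the sign change argument of Karlin and Novikoff \cite{KN63}. For some constants $C_1,C_2,C_3$,
\[
\psi=\iota\gamma^{-2}\{(1+\gamma)E^\gamma-E^{1+\gamma}\}+C_1(1-E)\log E+C_2E+C_3.
\]
Consequently,
\[
\frac{d^2\psi}{dE^2}=-\frac{1+E}{E^2}\Big\{\frac{\iota(1+\gamma)}{\gamma}\,E^\gamma\Big(1-\frac{\gamma}{1+E}\Big)+C_1\Big\}.
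\]
The factors $E^\gamma$ and $1-\gamma/(1+E)$ are positive and strictly monotone in the same direction, so this expression has at most one zero. By Rolle's theorem, $\psi'=-E\,d\psi/dE$ has at most two zeros. Being orthogonal to affine functions, it changes sign at exactly two points $w_1<w_2$.

Let $f$ be strictly convex, and subtract from it its affine interpolant at $w_1$ and $w_2$. This leaves $L(f)$ unchanged, and the product with $\psi'$ now has a constant sign that does not depend on $f$. Since $v_0$ is strictly convex and $L(v_0)=1$, the sign is positive. Hence $L(e^{\rho w})>0$.

\paragraph{Proof of \eqref{cgamma}.} Write $\cI^{-1}e_1/\iota=(1,c_\alpha,c_\beta)^T$. The shape parameter is $\tau/\alpha$, so $c_\gamma=1-\gamma c_\alpha$. This settles the case $\gamma=0$. Otherwise, by \eqref{ibp}, $v_0-c_\alpha w-c_\beta$ is orthogonal to $S_{0,2}'$ and $S_{0,3}'$. It is therefore orthogonal to their linear combination $\psi_0=1-E(\log E-\Psi(1))$. Since $e^{-W}$ is standard exponential,
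\[
M(s):=\bbE[\psi_0E^s]=-\Gamma(2+s)\{\Psi(1+s)-\Psi(1)\}.
\]
Thus $\bbE\psi_0=0$ and $\bbE[\psi_0W]=-M'(0)=\pi^2/6$. With $v_0=(E^\gamma-1+\gamma w)/\gamma^2$, the orthogonality reads
\[
\frac{M(\gamma)}{\gamma^2}+\frac{\pi^2}6\Big(\frac1\gamma-c_\alpha\Big)=0.
\]
So $c_\gamma=-6M(\gamma)/(\pi^2\gamma)$, which is positive because $\Psi$ is increasing.

\section{Bounds for the likelihood near the edge of the support}

The convergence in \eqref{first} is locally uniform, and $a$ is regularly varying with index $\gamma$. Fix $\delta>0$. When $m$ and $me^w$ are large enough, we have $|T_n(w+x)-T_n(w)|\le CD_n(w)$ for $|x|\le1$. Potter's bounds \cite[Proposition B.1.9]{dHF06} and summation then give
\begin{equation}\label{potter}
C^{-1}e^{\gamma w-\delta|w|}\le D_n(w)\le Ce^{\gamma w+\delta|w|},\qquad|T_n(w)|\le Ce^{(\gamma w)_++\delta|w|}.
\end{equation}
Dominated convergence, applied to the same sum of increments, shows that
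\begin{equation}\label{Tend}
T_n(w_n)\to-1/\gamma\qquad\text{if }\gamma w_n\to-\infty\text{ and }me^{w_n}\to\infty.
\end{equation}

\begin{proposition}\label{prop:env}
Fix $\chi\in(\gamma_-,1/2)$. There is a neighbourhood $N$ of $\phi_0$ such that, for each $\eta>0$, there are constants $C$ and $t_0$ with the following property. If $\phi\in N$, $\min(m,me^{w^\eta})\ge t_0$ and $1+\tau T_n(w^\eta)\ge0$, then $1+\tau T_n(w)>0$ and
\[
\|S(\phi,T_n(w))\|\le B(w),\qquad\|\partial_\phi S(\phi,T_n(w))\|\le B(w)^2,
\]
where $B(w)=Ce^{\chi w}$ for $w\ge0$ and $B(w)=C\exp(e^{-w/2})$ for $w<0$. Moreover,
\begin{equation}\label{tailB}
\bbE B(W)^2<\infty,\qquad\bbE\big[B(W)1_{\{W\notin K_n\}}\big]=O(p_n^{1-\chi})=o(k^{-1/2}).
\end{equation}
\end{proposition}

\begin{proof}
Choose $N$ bounded, with $\alpha\ge1/2$ on $N$, and with $\tau/\gamma\ge1/2$ on $N$ if $\gamma\ne0$. Let $y=T_n(w)$ and $y'=T_n(w^\eta)$. We first prove that
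\begin{equation}\label{gap}
\frac1{1+\tau y}\le
\begin{cases}Ce^{(2\delta-\gamma)w},&w\ge0,\\ Ce^{C|w|},&w<0.\end{cases}
\end{equation}
Since $y$ lies between $0$ and $y'$,
\[
1+\tau y=\frac{y'-y}{y'}+\frac y{y'}(1+\tau y')\ge\frac{y'-y}{y'}.
\]
There are four cases.
\begin{itemize}
\item If $w\ge0$ and $\gamma\le0$, then $y'-y\ge D_n(w)/C$ by \eqref{first}, and we apply \eqref{potter}.
\item If $w<0$ and $\gamma\ge0$, then $w-w^\eta=\log(1+\eta e^w)$ lies between $e^w\log(1+\eta)$ and $\log(1+\eta)$. The von Mises condition gives $|y'-y|\ge e^wD_n(w)/C$, and we apply \eqref{potter}.
\item If $w\ge0$ and $\gamma>0$, then $1+\tau y\ge1+\gamma y/2$. For $w\ge1$, we have $y\ge T_n(w)-T_n(w-1)\ge D_n(w)/C$.
\item If $w<0$ and $\gamma<0$, then $1+\tau y\ge1$.
\end{itemize}
This proves that $1+\tau y>0$ and that \eqref{gap} holds.

By \eqref{potter} and \eqref{gap}, $|\log(1+\tau y)|\le C(1+|w|)$. It follows that
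\begin{equation}\label{ubound}
|u|\le Ce^{2\delta|w|}.
\end{equation}
Indeed, for $\gamma\ne0$ it suffices to divide by $|\tau|$. For $\gamma=0$, we use \eqref{potter} and the inequality $|u|\le|y|(1+|\log(1+\tau y)|)$, which holds because $x^{-1}\log(1+x)\le1+|\log(1+x)|$ for $x>-1$.

Let $r=y/(1+\tau y)$. For $w\ge0$, we now have $|r|\le Ce^{(\gamma_-+3\delta)w}$ and $z\le C$. For $w<0$, we have $|r|\le Ce^{C|w|}$ and $z\le\exp(Ce^{2\delta|w|})$. The map $s\mapsto s/(1+\tau s)$ is increasing and $u=\int_0^y(1+\tau s)^{-1}ds$. Hence
\[
0\le v\le|ru|,\qquad|\partial_\tau v|=2\Big|\int_0^y\frac{s^2\,ds}{(1+\tau s)^3}\Big|\le2r^2|u|.
\]
Using \eqref{score}, $\partial_\tau u=-v$ and $\partial_\phi z=z(\alpha v,-u,-1)$, we obtain
\[
\|S\|\le C(1+z)(1+|u|)(1+|r|),\qquad\|\partial_\phi S\|\le C(1+z)(1+|u|)^2(1+|r|)^2.
\]
The stated bounds follow for small $\delta$.

Since $2\chi<1$, $B(W)$ is square integrable. The part of the expectation in \eqref{tailB} with $W>0$ is $O(p_n^{1-\chi})$ by direct integration. The part with $W<0$ obeys the same bound by H\"older's inequality, because $B(W)1_{\{W<0\}}$ has moments of all orders.
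\end{proof}

\end{document}
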